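\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\ts}{\theta^\star}
\newcommand{\um}{\underline{m}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\sign}{\operatorname{sign}}

\begin{document}

\title{The Self-Noise of Interactive SGD:\\ Tight Burn-in Bounds over All Schedules}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
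Rajaraman and Han showed that stochastic gradient descent (SGD), exploring around its own iterate, learns single-index models from bandit feedback, at a near-optimal burn-in cost for power links under unit Gaussian noise. We show that no tuning keeps it optimal when the rewards are less noisy. For every convex link in a regular class, with Gaussian noise of any level $\tau\le1$ or with binary rewards, we determine the burn-in cost of the best schedule up to logarithmic factors. The lower bound allows learning rates of any size and sign, schedules that depend on the true parameter, and linear forms of momentum and averaging. For power links it is tight up to constants. With link $x^p$ and polynomially small noise, SGD needs $\tau^{2-2/p}d^p$ samples where $\tau^2d^p$ suffice, a loss of up to $d^{1-1/p}$. With binary rewards and $p>4$, it needs $d^{(p+1)/2}$ samples, the geometric mean of the optimal interactive and non-interactive costs. The cause is noise that SGD creates through its own predictions, and an antithetic variant removes the loss.
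\end{abstract}

\section{Introduction}

Stochastic gradient descent (SGD) is the standard method for fitting a single-index model, and its sample complexity under Gaussian features is well understood \cite{BGJ21}. In the interactive version of the problem, called a \emph{ridge bandit}, the learner chooses an action $a_t\in\bS^{d-1}$ and observes a reward $r_t$ with mean $f(\ip{\ts,a_t})$. The link $f$ is known and $\ts\in\bS^{d-1}$ is not. If $f$ is flat near the origin, many samples are needed before any action has constant correlation with $\ts$. This number is the \emph{burn-in cost} \cite{RHJR24}.

Rajaraman and Han \cite{RH26} run spherical SGD on the square loss while exploring around the current iterate $\theta_t$:
\begin{align}\label{eq:explore}
a_t=\rho_t\theta_t+\sigma_tZ_t,\qquad \rho_t=\sqrt{1-\sigma_t^2},\qquad Z_t\sim\mathrm{Unif}(\bS^{d-1}\cap\theta_t^\perp),
\end{align}
where $\sigma_t\in[0,1]$. Since $\ip{\theta_t,a_t}=\rho_t$, their update with learning rate $\eta_t$ reads
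\begin{align}\label{eq:sgd}
\theta_{t+1/2}=\theta_t+\eta_t\sigma_tf'(\rho_t)\,g_tZ_t,\qquad g_t:=r_t-f(\rho_t),\qquad \theta_{t+1}=\frac{\theta_{t+1/2}}{\|\theta_{t+1/2}\|}.
\end{align}
For convex links and $1$-subGaussian noise, they give a schedule $(\eta_t,\sigma_t)$ with burn-in cost
\begin{align}\label{eq:RH}
\widetilde O\Big(d^2\int_{1/(2\sqrt d)}^{1}\frac{m}{f'(m)^2}\dd m\Big).
\end{align}
For $f(x)=x^p$ with odd $p\ge3$ this is $\widetilde O(d^p)$, which is near-optimal under unit Gaussian noise.

Rewards often have much smaller variance during the burn-in. A binary reward, for example, is almost always zero until a good action has been found. The problem then becomes easier, and we ask how far a better schedule can improve \eqref{eq:RH}.

The obstacle is the residual $g_t$. SGD predicts the reward $f(\rho_t)$, as if $\theta_t$ were already correct, whereas the mean reward is about $f(\rho_t\ip{\ts,\theta_t})$. The residual therefore has size about $f(\rho_t)$ even for noiseless rewards, and it multiplies the random direction $Z_t$. We call this the \emph{self-noise} of SGD. Decreasing $\rho_t$ reduces it, but also moves the actions back toward the flat part of $f$. We prove that no schedule escapes this tradeoff, and we compute its cost.

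\paragraph{Notation.} We write $m_t=\ip{\ts,\theta_t}$, $\epsilon=d^{-1/2}$ and $L=\log d$. The Euclidean norm is $\|\cdot\|$, and $\|Y\|_j=(\E|Y|^j)^{1/j}$ for a random variable $Y$. The $\sigma$-field $\F_t$ contains $\ts$ and everything determined before $Z_t$ is drawn. A sequence is \emph{predictable} if its $t$-th term is $\F_t$-measurable. The constants $c,C>0$, and those in $\lesssim$ and $\asymp$, depend only on the constant $D$ below, and $d$ is large in terms of all fixed constants. An event holds \emph{with high probability} if it fails with probability at most $e^{-cL^2}$.

\subsection{Main results}

We work with the following class of links, which contains $x^p$ for odd $p$ and $\max\{x,0\}^p$ for real $p>1$.

\begin{assumption}\label{as:f}
The link $f\in C^1([-1,1])$ has $f(0)=0$ and $f(1)=1$, and satisfies:
\begin{enumerate}
\item \emph{(shape)} $f$ is non-decreasing on $[-1,1]$ and convex on $[0,1]$;
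\item \emph{(regular growth)} $f'(-x)\le f'(x)\le Df'(x/2)$ for all $x\in[0,1]$, with a constant $D\ge2$.
\end{enumerate}
\end{assumption}

We consider two reward models, each with a variance proxy $\nu$. Both have zero-mean $1$-subGaussian noise, as in \cite{RH26}.
\begin{itemize}
\item \emph{Gaussian:} $r_t\sim\mathcal N(f(\ip{\ts,a_t}),\tau^2)$ with $\tau\in[0,1]$, and $\nu(x):=\tau^2$.
\item \emph{Binary:} $f\ge0$ and $r_t\sim\mathrm{Bern}(f(\ip{\ts,a_t}))$, and $\nu(x):=f(x)$.
\end{itemize}
The cost of SGD is governed by the following quantities, where $m\in[0,1]$:
\begin{align}\label{eq:H}
H(m):=\min_{\rho\in[\epsilon,1]}\frac{\nu(\rho m\vee\epsilon)+f(\rho)^2}{f'(\rho m\vee\epsilon)^2},\qquad
\T:=d^2\int_\epsilon^1mH(m)\dd m .
\end{align}
The term $f(\rho)^2$ is the self-noise. Our lower bound holds for a class of methods larger than \eqref{eq:sgd}.

\begin{definition}[Linear gradient method]\label{def:lin}
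A linear gradient method explores by \eqref{eq:explore} and, for $t\ge2$, sets $\theta_t=v_t/\|v_t\|$ (or $\theta_t=\theta_1$ if $v_t=0$), where
\[
v_t=w_{t,0}\,\theta_1+\sum_{s=1}^{t-1}w_{t,s}\,\widetilde\eta_s\,g_sZ_s .
\]
The weights $w_{t,s}\in\mathbb R$ are deterministic. The sequences $\widetilde\eta_s\in\mathbb R$ and $\sigma_s\in[0,1]$ are predictable, so they may depend on the entire past and on $\ts$.
\end{definition}

SGD with any predictable schedule is the case $w_{t,s}\equiv1$ and $\widetilde\eta_s=\|v_s\|\eta_s\sigma_sf'(\rho_s)$. Other weights give heavy-ball momentum, averaging, weight decay, minibatches and delayed updates, applied to the unnormalized parameter $v_t$.

\begin{theorem}[Lower bound for all schedules]\label{thm:lower}
Let Assumption~\ref{as:f} hold, in either reward model. For every linear gradient method with $|m_1|\le L/\sqrt d$, with high probability,
\[
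|m_t|<\frac12\qquad\text{for all }t\le c\,d^2\int_{L^3/\sqrt d}^{1/2}mH(m)\dd m .
\]
This time horizon is at least $\T/L^{C}$.
\end{theorem}

The initial condition holds with high probability for a uniform $\theta_1$, and even for the best of polynomially many uniform draws. Plain SGD attains the bound.

\begin{theorem}[Matching schedule]\label{thm:upper}
Let Assumption~\ref{as:f} hold, in either reward model. There are a time $T\lesssim\T$ and a deterministic schedule $(\eta_t,\sigma_t)$, not depending on $\ts$, such that \eqref{eq:explore}--\eqref{eq:sgd} with $\theta_1\sim\mathrm{Unif}(\bS^{d-1})$ satisfies $\bP(m_T\ge1/2)\ge0.9$.
\end{theorem}

When $\tau=1$ we have $H(m)\asymp f'(m\vee\epsilon)^{-2}$. For our class of links, no schedule can then improve \eqref{eq:RH} by more than logarithmic factors.

To see what the self-noise costs at other noise levels, consider \emph{antithetic SGD}. It plays both actions $\rho_t\theta_t\pm\sigma_tZ_t$, observes rewards $r_t^\pm$, and takes a normalized gradient step on the sum of the two square losses. The prediction $f(\rho_t)$ cancels, leaving
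\begin{align}\label{eq:anti}
\theta_{t+1/2}=\theta_t+\eta_t\sign(r_t^+-r_t^-)Z_t,\qquad \theta_{t+1}=\theta_{t+1/2}/\|\theta_{t+1/2}\|,
\end{align}
with $\sign(0)=0$. The counterparts of \eqref{eq:H} are
\[
H^\circ(m):=\min_{\rho\in[\epsilon,1]}\frac{\nu(\rho m\vee\epsilon)+\epsilon^2f'(\rho m\vee\epsilon)^2}{f'(\rho m\vee\epsilon)^2},\qquad
\T^\circ:=d^2\int_\epsilon^1mH^\circ(m)\dd m .
\]

\begin{theorem}[Removing the self-noise]\label{thm:anti}
Theorem~\ref{thm:upper} holds for antithetic SGD with $\T^\circ$ in place of $\T$.
\end{theorem}

For power links we obtain a complete comparison, with no logarithmic factors. Define the burn-in cost of a class of learners as the least number of samples with which some member, for every $\ts$, outputs a unit vector of correlation at least $1/2$ with probability at least $0.9$. Gradient methods start from a uniform $\theta_1$. A non-interactive learner chooses all its actions in advance.

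\begin{corollary}[Polynomial separation]\label{cor:power}
Let $f$ satisfy Assumption~\ref{as:f} with $f(x)=x^p$ on $[0,1]$. In the Gaussian model, let $\tau=d^{-\alpha}$ for a fixed $\alpha\in(0,\frac{p-1}2]$. Up to constant factors, the burn-in costs are as follows.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|cc}
 & Gaussian, $p>2$ & binary, $p>4$\\\hline
all learners (attained by antithetic SGD) & $\tau^2d^p$ & $d^{p/2}$\\
linear gradient methods (attained by SGD) & $\tau^{2-2/p}d^p$ & $d^{(p+1)/2}$\\
non-interactive learners & $\tau^2d^{p+1}$ & $d^{(p+2)/2}$
\end{tabular}
\end{center}
\end{corollary}

Interaction is worth a factor $d$ in both columns. With binary rewards, optimally tuned SGD gains only $\sqrt d$. With Gaussian noise it loses the factor $\tau^{-2/p}$, which reaches $d^{1-1/p}$. For the cubic link and $\tau=1/d$, the three costs are $d$, $d^{5/3}$ and $d^2$. We always have $\T\lesssim d\,\T^\circ$ (Lemma~\ref{lem:H}), so large $p$ gives nearly the largest possible gap between the two updates.

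Proposition~\ref{prop:oracle} extends the Gaussian lower bound to arbitrary optimizers, such as Adam, that see only slightly inexact minibatch gradients.

\subsection{Related work}

\paragraph{Ridge bandits.} Power links were studied in \cite{LH21,HHK21}. The burn-in cost of general monotone links was studied in \cite{RHJR24}, which also proves that UCB, regression-oracle methods and non-interactive designs can be suboptimal. The closest work is \cite{RH26}, which introduces \eqref{eq:explore}--\eqref{eq:sgd}. Its negative result, Proposition 5.1, concerns a non-monotone link, $\sigma_t\le0.1$ and small learning rates. Ours concerns links covered by its positive results and does not restrict the schedule. The outer rows of Corollary~\ref{cor:power} are benchmarks: their lower bounds use standard arguments, and their Gaussian entries are the rates that rescaling \cite{HHK21,RHJR24} suggests. The main contribution is the middle row and the formula \eqref{eq:H} behind it.

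\paragraph{Lower bounds for SGD.} For i.i.d.\ features, \cite{BGJ21} gives lower bounds for spherical SGD with small learning rates. Barzilai and Shamir \cite{BS26} treat unconstrained SGD by comparing the growth of the iterate along the target with the growth of its norm, and we use the same comparison. Their general theorem assumes i.i.d.\ inputs, a bounded learning rate, and a bounded ratio between the largest and the typical gradient. None of these is available here. Optimizing an online update through its signal-to-noise ratio is an old idea in statistical physics \cite{KC92}; see \cite{DNGL23} for single-index models.

\paragraph{Baselines and gradient estimators.} The vector $g_tZ_t$ is a one-point estimator in the style of \cite{FKM05}, with baseline $f(\rho_t)$. It is well known that a poor baseline increases the variance \cite{GBB04} and that paired queries cancel it \cite{Spa92,ADX10}. Update \eqref{eq:anti} is an instance of this classical remedy. A worst-case lower bound for zeroth-order SGD with constant step sizes, in a different setting, appears in \cite{ZO26}. What we prove is that the extra variance causes a polynomial loss which no adaptive choice of step size and exploration radius can undo.

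\paragraph{Self-normalized sums.} We use exponential supermartingales as in \cite{dKL04}. That one-dimensional self-normalized martingales admit scale-invariant bounds at a logarithmic price was shown in \cite{CQRZ26}. We need a bound of this type for increments that have a drift and may be dominated by rare events, and we prove it directly.

\subsection{Organization}
Section~\ref{sec:grad} states three lemmas on the stochastic gradient. Section~\ref{sec:lower} deduces Theorem~\ref{thm:lower} from them, and Section~\ref{sec:upper} proves Theorems~\ref{thm:upper} and~\ref{thm:anti}. Section~\ref{sec:disc} discusses extensions and limitations. The appendices contain the remaining proofs.

\section{Analysis of the stochastic gradient}\label{sec:grad}

Consider one step. We condition on $\F_t$, drop the time index, and put
\[
U=\ip{\ts,Z},\quad \mu=f(\rho m+\sigma U),\quad x=\rho|m|\vee\epsilon,\quad b=\epsilon f'(x),\quad V=\nu(x)+f(\rho\vee\epsilon)^2 .
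\]
Here $\mu$ is the mean reward given $Z$, $b$ measures the signal in $g$, and $V$ measures the noise. Replacing $\rho$ by $\rho\vee\epsilon$ does not change $x$, so for every $\rho\in[0,1]$,
\begin{align}\label{eq:snr}
\frac{b^2}{V}\le\frac1{dH(|m|)} .
\end{align}
The first lemma shows that noise of size $\sqrt V$ is present with constant probability.

\begin{lemma}[Self-noise]\label{lem:self}
Let $|m|\le1/2$. In the binary model, assume also that $f(\rho)^2\ge f(x)$. Then $\bP(|g|\ge\sqrt V/2)\ge c$.
\end{lemma}

The next lemma weighs the progress of a step in a given direction against its squared length. It holds at every scale $\lambda$, which lets us treat arbitrary learning rates.

\begin{lemma}[One-step gain]\label{lem:step}
Let $|m|\le1/2$, let $u$ be a unit vector, and let $y$ be $\sqrt d\,\ip{u,Z}/L$ clipped to $[-1,1]$. In both reward models, for all $\rho\in[0,1]$ and $\lambda\ge0$,
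\[
\E\exp\big(\lambda gy-2\lambda^2g^2\big)\le1+\frac{C}{L^2dH(|m|)} .
\]
\end{lemma}

Finally we sum over time. Let $\zeta=\inf\{t:|m_t|\ge1/2\}$, $k=\log_2D$ and $N=\lceil d^{k+3}\rceil$. Lemma~\ref{lem:H} gives $N\ge\T$. For a sufficiently large constant $C_1\ge1$, define $\kappa_t>0$ by
\begin{align}\label{eq:kappa}
\kappa_t^2:=\frac{C_1}{d}\Big(L^4+\sum_{s<t}\frac1{dH(|m_s|)}\Big).
\end{align}

\begin{lemma}[Self-normalized sum]\label{lem:sum}
For every predictable sequence $u_s\in\mathbb R^d$, with high probability,
\[
\Big|\sum_{s<t}g_s\ip{u_s,Z_s}\Big|\le\kappa_t\Big(\sum_{s<t}g_s^2\|u_s\|^2\Big)^{1/2}\qquad\text{for all }t\le\zeta\wedge N .
\]
\end{lemma}

\section{Analysis of arbitrary schedules}\label{sec:lower}

We now prove Theorem~\ref{thm:lower}. We apply Lemma~\ref{lem:sum} once to the numerator and once to the denominator of $m_t=\ip{\ts,v_t}/\|v_t\|$, and then solve the resulting recursion.

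\paragraph{Step I: $|m_t|\le8\kappa_t$ for all $t\le\zeta\wedge N$.} For $t=1$ this follows from the initial condition. Fix $2\le t\le N$, and for $0\le j<t$ put
\[
c_s=w_{t,s}\widetilde\eta_s,\qquad S_j=w_{t,0}\theta_1+\sum_{s\le j}c_sg_sZ_s,\qquad Q_j^2=w_{t,0}^2+\sum_{s\le j}c_s^2g_s^2 .
\]
Thus $v_t=S_{t-1}$. Write $Q=Q_{t-1}$ and $S^*=\max_{j<t}\|S_j\|$. The sequences $u_s=c_s\ts$ and $u_s=c_sS_{s-1}$, extended by zero for $s\ge t$, are predictable. By a union bound, the conclusion of Lemma~\ref{lem:sum} holds with high probability for both sequences and all choices of $t\le N$. We work on this event and take $t\le\zeta$.

If $Q=0$ then $\theta_t=\theta_1$, and if $\kappa_t>1/8$ the claim is trivial. So assume $Q>0$ and $\kappa_t\le1/8$. The first sequence gives
\[
|\ip{\ts,v_t}|\le(|m_1|+\kappa_t)Q\le2\kappa_tQ .
\]
Since $\|Z_s\|=1$ and $\kappa_s$ is non-decreasing, the second gives, for every $j<t$,
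\[
\big|\|S_j\|^2-Q_j^2\big|=2\Big|\sum_{s\le j}g_s\ip{c_sS_{s-1},Z_s}\Big|\le2\kappa_tQS^*\le\frac{QS^*}4 .
\]
Hence $(S^*)^2\le Q^2+QS^*/4$, which forces $S^*\le2Q$. Taking $j=t-1$ now gives $\|v_t\|^2\ge Q^2/2$. Therefore $|m_t|\le2\sqrt2\,\kappa_t\le8\kappa_t$.

\paragraph{Step II: comparison with the integral.} Let $\overline m_t=8\kappa_t$, and set $H(m)=H(1)$ for $m>1$. By Lemma~\ref{lem:H}, $H$ is non-increasing. For $t<\zeta\wedge N$, Step I and \eqref{eq:kappa} give
\[
\int_{\overline m_t}^{\overline m_{t+1}}2mH(m)\dd m\le H(|m_t|)\big(\overline m_{t+1}^2-\overline m_t^2\big)=\frac{64C_1}{d^2}.
\]
Also $\overline m_1=8\sqrt{C_1}L^2\epsilon\le L^3\epsilon$. If $\zeta\le N$, then $\overline m_\zeta\ge|m_\zeta|\ge1/2$, and summing over $t<\zeta$ yields
\[
\zeta>\frac{d^2}{32C_1}\int_{L^3\epsilon}^{1/2}mH(m)\dd m .
\]
If $\zeta>N$, the same inequality holds because $N\ge\T$. The last assertion of the theorem follows from Lemma~\ref{lem:H}. \qed

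\section{Analysis of the optimal schedule}\label{sec:upper}

We prove Theorems~\ref{thm:upper} and~\ref{thm:anti} together. For antithetic SGD, read $H^\circ$ for $H$ and $\T^\circ$ for $\T$ throughout this section. The proof keeps $m_t$ close to or above a deterministic barrier that rises at the speed allowed by Section~\ref{sec:lower}.

\subsection{Tuning at a given correlation}

Given a nominal correlation $M\in[\epsilon,1]$, let $\rho^*$ attain the minimum in $H(M)$. In this section and the proofs of its lemmas, $x=\rho^*M\vee\epsilon$, $b=\epsilon f'(x)$, and $V$ is the numerator of $H(M)$ at $\rho^*$. Thus $V/b^2=dH(M)$. We explore with $\rho=\rho^*/2$. A deterministic choice of $\eta$ puts the update in the form $\theta_{t+1/2}=\theta_t+\gamma gZ$ for any desired $\gamma>0$, where
\[
g=\begin{cases}
r-f(\rho)&\text{for SGD},\\
r^+-r^-&\text{for antithetic SGD with binary rewards},\\
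\sqrt V\sign(r^+-r^-)&\text{for antithetic SGD with Gaussian rewards}.
\end{cases}
\]
In the next lemma, $m$ is the actual correlation, which may differ from $M$.

\begin{lemma}[Drift and moments]\label{lem:mom}
We have $b^2\lesssim V$. Moreover:
\begin{enumerate}
\item If $-6\epsilon\le m\le2/3$ and $m\vee\epsilon\ge3M/4$, then $\E[gU]\ge2c_0\epsilon b$ for a constant $c_0\in(0,1)$.
\item In the Gaussian model, $\|g\|_4\lesssim\sqrt V$ for every $m$.
\item In the binary model, $|g|\le1$, $b\lesssim V$, and $\E[g^2\mid Z]\lesssim V(1+|m|/M+|U|/\epsilon)^{k+1}$.
\end{enumerate}
\end{lemma}

\subsection{A moving barrier}

Let $\beta>0$ be a small constant; the other constants below do not depend on it. Start from $\um_1=-5\epsilon$. At time $t$, tune the algorithm at $M_t=\um_t\vee\epsilon$, and set
\[
\gamma_t=\frac{\beta\epsilon b}{M_tV},\qquad h_t=c_0\gamma_t\epsilon b=\frac{c_0\beta}{d^2M_tH(M_t)},\qquad \um_{t+1}=\um_t+h_t .
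\]
Let $T$ be the first time with $\um_T\ge2/3$. Since $b^2\lesssim V$, we have $h_t\le\epsilon$ for small $\beta$. In particular, $M_t\le M_{t+1}\le2M_t$ and $M_T\le1$.

By Lemma~\ref{lem:H}, the integral of $(z\vee\epsilon)H(z\vee\epsilon)$ over $[\um_t,\um_{t+1}]$ is at least $h_tM_tH(M_t)/D^2=c_0\beta/(Dd)^2$. Its integral over $[-5\epsilon,1]$ is $6\epsilon^2H(\epsilon)+\T/d^2\lesssim\T/d^2$. Hence $T\lesssim\T/\beta$. It remains to control the potential
\[
\Psi_t:=(\um_t-m_t)_+^2/M_t^2 .
\]

\begin{lemma}[Barrier]\label{lem:barrier}
For small $\beta$ and $t<T$, on the event $\{\Psi_t\le1/16\}$,
\[
\E[\Psi_{t+1}\mid\F_t]\le\Psi_t+C\beta\epsilon^2h_t/M_t^3 .
\]
\end{lemma}

The error terms have a bounded sum:
\[
\sum_{t<T}\frac{\epsilon^2h_t}{M_t^3}\le8\epsilon^2\int_{-5\epsilon}^\infty\frac{\dd z}{(z\vee\epsilon)^3}=52 .
\]
By Chebyshev's inequality, $\Psi_1=0$ with probability at least $0.96$. On this event, stop the process when $\Psi_t$ first exceeds $1/16$. Markov's inequality for the stopped process shows that this happens by time $T$ with probability at most $16\cdot52\,C\beta$, which is below $0.05$ for small $\beta$. Otherwise $m_T\ge\frac34\um_T\ge\frac12$. This proves both theorems. \qed

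\section{Discussion}\label{sec:disc}

\paragraph{Nonlinear optimizers.} Definition~\ref{def:lin} excludes methods that rescale a gradient after seeing it or precondition it coordinatewise. Some restriction is needed, since the exact vector $g_tZ_t$ reveals $|r_t-f(\rho_t)|$ and an optimizer could use this to correct the baseline. Minibatching and a small error remove that possibility.

Consider an optimizer that repeatedly submits $\theta\in\bS^{d-1}$, $\rho\in[0,1]$ and a batch size $n\ge d$. A \emph{$\delta$-accurate oracle} plays $n$ independent actions from \eqref{eq:explore} and forms $W=\sum_{i\le n}g_iZ_i$. Up to a known factor, this is the minibatch gradient. The oracle returns a vector within distance $\delta(\E\|W-\E W\|^2)^{1/2}$ of $W$, so its error is at most a fraction $\delta$ of the sampling error. The optimizer sees only these answers and may process them in any way. A related model of inexact minibatch gradients is studied in \cite{AKM21}.

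\begin{proposition}\label{prop:oracle}
In the Gaussian setting of Corollary~\ref{cor:power}, fix $\delta\in(0,1)$ and let $\ts$ be uniform. There is a $\delta$-accurate oracle against which every optimizer using at most $c\,\delta^2\tau^{2-2/p}d^p$ samples reaches correlation $1/2$ with probability at most $0.1$.
\end{proposition}

\paragraph{Other losses.} The derivative of a smooth Bregman loss in the prediction $\widehat r$ has the form $\varphi''(\widehat r)(\widehat r-r)$. Since $\widehat r=f(\rho_t)$ is predictable, the first factor can be absorbed into $\widetilde\eta_t$. Theorem~\ref{thm:lower} therefore applies to all such losses, including cross-entropy.

\paragraph{Regret.} With high probability, $\ip{\ts,a_t}\le3/4$ for all $t<\zeta\wedge N$. By convexity, each of these rounds has regret at least $1/4$. Every method covered by Theorem~\ref{thm:lower} thus has regret $\widetilde\Omega(\min\{T,\T\})$ at horizon $T$.

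\paragraph{The scale of the actions.} For $f(x)=x^p$ with odd $p\ge3$, unit noise and actions of norm $R$ are equivalent to $\tau=R^{-p}$. Remark 1.1 of \cite{RH26} contrasts the bandit convention $R=1$ with the Gaussian-feature convention $R=\sqrt d$. For $1\le R\le\sqrt d$, the computation in Appendix~\ref{app:cor} gives
\[
\T/\T^\circ\asymp\min\big\{R^2,\,(d/R^2)^{p-1}\big\}.
\]
The self-noise is harmless under both conventions, but it costs a polynomial factor at every intermediate power of $d$.

\paragraph{Limitations.} Our lower bounds use that predictions come from the unit vector around which the method explores, and that exploration directions are drawn afresh. They do not cover SGD with predictions made from a point inside the ball. For general links, Theorems~\ref{thm:lower} and~\ref{thm:upper} differ by logarithmic factors. Links that violate the growth condition, such as $e^{1-1/x}$, remain open.

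\appendix

\section{Proofs of main lemmas}

We use Lemmas~\ref{lem:f} and~\ref{lem:sphere} freely. In particular, all fixed moments of $U/\epsilon$ are bounded.

\subsection{Proof of Corollary~\ref{cor:power}}\label{app:cor}

\paragraph{SGD with Gaussian rewards.} We compute $\T$ for all $\tau\in[\epsilon^p,1]$. Put $\rho_0=\tau^{1/p}$ and $m_*=\epsilon/\rho_0$. The ratio in \eqref{eq:H} is of order $(\rho\vee\rho_0)^{2p}/(\rho m\vee\epsilon)^{2p-2}$. This expression is non-increasing for $\rho\le\rho_0$ and increasing for $\rho\ge\rho_0$. Since $p>2$,
\[
H(m)\asymp\rho_0^2(m\vee m_*)^{2-2p},\qquad \T\asymp d^2\rho_0^2m_*^{4-2p}=\tau^{2-2/p}d^p .
\]

\paragraph{SGD with binary rewards.} Put $m_*=\sqrt\epsilon$ and $z=m\vee m_*$. With $x=\rho m\vee\epsilon$, the ratio in \eqref{eq:H} is of order $x^{2-p}+\rho^{2p}x^{2-2p}$. If $\rho\le z$, then $x\le z^2$ and the first term is at least $z^{4-2p}$. If $\rho\ge z$, then $x\le\rho z$ and the second term is at least $z^{4-2p}$. At $\rho=z$ we have $x=z^2$, and both terms equal $z^{4-2p}$. Hence
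\[
H(m)\asymp(m\vee m_*)^{4-2p},\qquad \T\asymp d^2m_*^{6-2p}=d^{(p+1)/2}.
\]
In both settings of the corollary, $2L^3\epsilon\le m_*\le1/2$, and the interval $[m_*/2,m_*]$ contributes a constant fraction of $\T$. Theorems~\ref{thm:lower} and~\ref{thm:upper} give the middle row.

\paragraph{All learners.} The minimum in $H^\circ$ is attained at $\rho=1$. So $\T^\circ\asymp d+d^2\int_\epsilon^1\nu(m)m^{3-2p}\dd m$, which is of order $d+\tau^2d^p$ or $d^{p/2}$ respectively. As $\tau^2d^p\ge d$ in the stated range, Theorem~\ref{thm:anti} gives the upper bounds.

For the lower bounds, let $\ts$ be uniform, and let $P$ be the joint law of $\ts$ and a run with $T$ samples. Let $P_0$ be the corresponding law when all rewards have mean zero. Under $P_0$ the run is independent of $\ts$. It thus succeeds with probability $o(1)$, and $\E_0|f(\ip{\ts,a_t})|^j\lesssim\epsilon^{jp}$ for $j=1,2$. In the Gaussian model, the chain rule gives $\KL(P_0\|P)\lesssim T\epsilon^{2p}/\tau^2$. In the binary model, coupling the two runs until the first nonzero reward gives $\mathrm{TV}(P_0,P)\lesssim T\epsilon^p$. Success under $P$ requires $\mathrm{TV}(P_0,P)\ge0.8$. Together with Pinsker's inequality, this gives the first row.

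\paragraph{Non-interactive learners.} Let $\ts$ be uniform and condition on the actions. Let $P_0$ now have i.i.d.\ rewards with law $\mathcal N(0,\tau^2)$ or $\mathrm{Bern}(\epsilon^p)$. Then $\KL(P\|P_0)\lesssim T\epsilon^{2p}/\tau^2$ in the Gaussian model. In the binary model, bounding each $\KL$ term by $\chi^2$ gives $\KL(P\|P_0)\lesssim T\epsilon^p$. Success has $P_0$-probability at most $2e^{-d/8}$, so \eqref{eq:fano} requires $\KL(P\|P_0)\gtrsim d$. This gives the lower bounds.

For the upper bounds, draw uniform actions and normalize $\widehat v=T^{-1}\sum_tr_ta_t$. Its mean is $\E[f(X)X]\,\ts$, where $X=\ip{\ts,a_1}$ and $\E[f(X)X]\gtrsim\epsilon^{p+1}$. Also $\E\|\widehat v-\E\widehat v\|^2\le\E r_1^2/T$, where $\E r_1^2\lesssim\tau^2$ or $\E r_1^2\lesssim\epsilon^p$ respectively. By Chebyshev's inequality, $T=Cd^{p+1}\E r_1^2$ suffices. \qed

\subsection{Proof of Lemma~\ref{lem:self}}

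If $\rho\ge\epsilon$, then on $\{U\le0\}$ we have $\mu\le f(\rho/2)\le f(\rho)/2$. If $\rho<\epsilon$, then on $\{U\ge10\epsilon\}$ we have $\mu\ge f(2\epsilon)\ge2f(\epsilon)$. In both cases, $|\mu-f(\rho)|\ge f(\rho\vee\epsilon)/2$ with constant probability. In the Gaussian model, with constant conditional probability the noise has the same sign as $\mu-f(\rho)$ and size at least $\tau$. Then $|g|\ge f(\rho\vee\epsilon)/2+\tau\ge\sqrt V/2$.

In the binary model, $f(\rho)^2\ge f(x)$ implies $\rho\ge\epsilon$ and $V\le2f(\rho)^2$. Since $\mu\le1/2$ on $\{U\le0\}$, we have $\bP(r=0)\ge1/4$. When $r=0$, $|g|=f(\rho)\ge\sqrt V/2$. \qed

\subsection{Proof of Lemma~\ref{lem:step}}

For $|y|\le1$ and $z\in\mathbb R$, convexity gives $e^{zy}\le\cosh z+y\sinh z$. Also $e^{-2z^2}\cosh z\le e^{-3z^2/2}\le1-\frac12(z^2\wedge1)$. Let $\psi(z)=e^{-2z^2}\sinh z$, a bounded Lipschitz function. Then
\[
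\E e^{\lambda gy-2\lambda^2g^2}\le1+A_+-A_-,\qquad A_+:=\E[y\psi(\lambda g)],\qquad A_-:=\tfrac12\E[\lambda^2g^2\wedge1].
\]
Let $\phi(z)$ be the expectation of $\psi(\lambda(r-f(\rho)))$ when the reward $r$ has mean $z$, so that $A_+=\E[y\phi(\mu)]$. The function $\phi$ is bounded by a constant. It is $C\lambda$-Lipschitz in the Gaussian model, and $C(\lambda\wedge1)$-Lipschitz in the binary model, where it is affine.

We have $\E y=0$ and $\|y\|_4\lesssim1/L$. By the mean value theorem,
\[
|\mu-f(\rho m)|\le D|U|(1+|U|/\epsilon)^kf'(x),\qquad\text{so}\qquad\|\mu-f(\rho m)\|_2\lesssim b .
\]
Writing $A_+=\E[y(\phi(\mu)-\phi(f(\rho m)))]$ and applying Cauchy--Schwarz, we obtain
\begin{align}\label{eq:gain}
|A_+|\lesssim\frac{\lambda b\wedge1}{L}\quad\text{in both models},\qquad |A_+|\lesssim\frac{(\lambda\wedge1)b}{L}\quad\text{in the binary model}.
\end{align}

\paragraph{Case I: Lemma~\ref{lem:self} applies.} Then $A_-\gtrsim\lambda^2V\wedge1$. If $\lambda^2V\ge1$, we get $A_+-A_-\le C/L-c\le0$. Otherwise,
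\[
A_+-A_-\le\frac{C\lambda b}{L}-c\lambda^2V\lesssim\frac{b^2}{L^2V},
\]
and \eqref{eq:snr} gives the claim.

\paragraph{Case II: binary rewards with $f(\rho)^2<f(x)$.} Since $f(x)\le f(1/2)\le1/2$, we have $g\ge1/4$ when $r=1$. So $A_-\gtrsim(\lambda\wedge1)^2\E\mu$.

If $\rho m\ge\epsilon$, then $x=\rho m$ and $\E\mu\ge f(x)/2\ge V/4$. The second bound in \eqref{eq:gain} again gives $A_+-A_-\lesssim b^2/(L^2V)$.

If $\rho m<\epsilon$, which includes all negative $m$, then $0\le\mu\lesssim f(\epsilon)(1+|U|/\epsilon)^{k+1}$. We now write $A_+=\E[y(\phi(\mu)-\phi(0))]$ to get $|A_+|\lesssim(\lambda\wedge1)\sqrt{\E\mu\cdot\E[y^2\mu]}$. Maximizing over $\lambda\wedge1$ gives
\[
A_+-A_-\lesssim\E[y^2\mu]\le\|y\|_4^2\|\mu\|_2\lesssim f(\epsilon)/L^2 .
\]
Finally, the choice $\rho=\epsilon$ in \eqref{eq:H} shows that $H(|m|)\le2f(\epsilon)/f'(\epsilon)^2\le2/(df(\epsilon))$. \qed

\subsection{Proof of Lemma~\ref{lem:sum}}

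Put $z_s=g_s\|u_s\|$. Define $y_s$ as in Lemma~\ref{lem:step} with the direction $u_s/\|u_s\|$, or with any fixed unit vector if $u_s=0$. With high probability no clipping occurs up to time $N$, and then $g_s\ip{u_s,Z_s}=L\epsilon z_sy_s$. Let $J_s=C/(L^2dH(|m_s|))$ be the error term in Lemma~\ref{lem:step}, and let $\Lambda_t=L^2+\sum_{s<t}J_s$. As $H\gtrsim1/d$, we have $1\le\Lambda_t\le2N$ for $t\le N$.

Fix $j\le N$ and an integer $i$ with $|i|\le2\log_2N$. On $\{z_j\ne0\}$, the number $\lambda=2^i/|z_j|$ is $\F_{j+1}$-measurable. By Lemma~\ref{lem:step}, applied at scale $\lambda\|u_s\|$, the process
\[
\exp\Big(\sum_{j<s<t\wedge\zeta}\big(\lambda z_sy_s-2\lambda^2z_s^2-J_s\big)\Big),\qquad t>j,
\]
is a supermartingale starting at $1$. By Ville's inequality, it ever exceeds $e^{L^2}$ with probability at most $e^{-L^2}$. A union bound shows that, with high probability, for all such $(i,j)$ and all $j<t\le\zeta\wedge N$,
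\begin{align}\label{eq:ville}
\sum_{j<s<t}z_sy_s\le\frac{\Lambda_t}{\lambda}+2\lambda\sum_{s<t}z_s^2 .
\end{align}

Fix $t\le\zeta\wedge N$ and let $Q=(\sum_{s<t}z_s^2)^{1/2}$, which we may assume is positive. Let $j<t$ be the first index with $|z_j|\ge Q/N$. Then $\sum_{s\le j}|z_sy_s|\le2Q$. Choose $i$ so that $\lambda=2^i/|z_j|$ lies in $[\sqrt{\Lambda_t}/(2Q),\sqrt{\Lambda_t}/Q]$. This $i$ is admissible, because $1/(2N)\le2^i\le\sqrt{2N}$. By \eqref{eq:ville},
\[
\sum_{s<t}z_sy_s\le2Q+4Q\sqrt{\Lambda_t}\le6Q\sqrt{\Lambda_t}.
\]
For large $C_1$ we have $6L\epsilon\sqrt{\Lambda_t}\le\kappa_t$. The same argument for $-u_s$ completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:mom}}

We have $b\le xf'(x)\le2Df(x)\le2Df(\rho^*)$. This gives $b^2\lesssim V$ for SGD, and $b\lesssim V$ in the binary model. For antithetic SGD, $b^2\le V$ by definition.

For part 1, let $\Gamma=f(\rho m+\sigma|U|)-f(\rho m-\sigma|U|)\ge0$. Let $z=\rho m\vee\epsilon$, so that $z\ge x/4$ and $\rho m\le z\le\rho m+4\epsilon$. The event $\{|U|\ge10\epsilon\}$ has constant probability. On it $\sigma|U|\ge8\epsilon$, and hence
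\[
\Gamma\ge f(z+\epsilon)-f(z)\ge\epsilon f'(x/4)\ge b/D^2 .
\]
By the symmetry of $U$, in the three cases defining $g$ the quantity $\E[gU]$ equals
\[
\tfrac12\E[|U|\Gamma],\qquad\E[|U|\Gamma],\qquad\sqrt V\,\E\big[|U|\cdot\bP(|\mathcal N(0,2\tau^2)|<\Gamma\mid U)\big],
\]
respectively. The first two are $\gtrsim\epsilon b$. The third is $\gtrsim\epsilon\sqrt V\min\{b/\tau,1\}\ge\epsilon b$, because $V=\tau^2+b^2$ in that case.

Part 2 is immediate for antithetic SGD. For SGD, $|\ip{\ts,a}|\le\rho^*(1+|U|/\epsilon)$. So the mean reward is at most $Cf(\rho^*)(1+|U|/\epsilon)^{k+1}$ in absolute value, and $\|g\|_4\lesssim f(\rho^*)+\tau\lesssim\sqrt V$.

For part 3, every action played has $|\ip{\ts,a}|\le x(|m|/M+|U|/\epsilon)$. Its mean reward is thus at most $Cf(x)(1+|m|/M+|U|/\epsilon)^{k+1}$. Now use $g^2\le r+f(\rho)^2$ or $g^2\le r^++r^-$. \qed

\subsection{Proof of Lemma~\ref{lem:barrier}}

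Drop the index $t$, and write $\xi=\gamma g$ and $m'=m_{t+1}=(m+\xi U)/\sqrt{1+\xi^2}$. Since $M_{t+1}\ge M$ and $\gamma^2V=\beta h/(c_0M)$, it suffices to show that
\begin{align}\label{eq:goal}
\E(\um+h-m')_+^2\le(\um-m)_+^2+C\epsilon^2\gamma^2V .
\end{align}
The condition $\Psi_t\le1/16$ implies $m\ge-6\epsilon$ and $m\vee\epsilon\ge3M/4$. Lemma~\ref{lem:mom} gives
\[
\E g^2\lesssim V,\qquad\E[g^2U^2]\lesssim\epsilon^2V,\qquad\E g^4\lesssim V^3/b^2 .
\]
These bounds hold for all $m$ in the Gaussian model, and for $|m|\le8M$ in the binary model, where the last one uses $g^4\le g^2$ and $b\lesssim V$. As $M\gamma V/b=\beta\epsilon$, in the same ranges we have
\begin{align}\label{eq:second}
\E\big(|\xi U|+8M\xi^2\big)^2\lesssim\epsilon^2\gamma^2V .
\end{align}

\paragraph{Case I: $m\le8M$.} Here $|m|\le8M$. Let $\Delta=m'-m$. From $0\le1-(1+\xi^2)^{-1/2}\le\min\{\xi^2,|\xi|\}$ we get
\[
|\Delta|\le|\xi U|+|m|\xi^2,\qquad|\Delta-\xi U|\le\xi^2(|m|+|U|).
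\]
The first bound, \eqref{eq:second} and $b^2\lesssim V$ give $\E(h-\Delta)^2\lesssim\epsilon^2\gamma^2V$. If $m<\um$, then part 1 of Lemma~\ref{lem:mom} applies. The second bound then gives, for small $\beta$,
\[
\E\Delta\ge2c_0\gamma\epsilon b-CM\gamma^2V=(2c_0-C\beta)\gamma\epsilon b\ge h .
\]
Now \eqref{eq:goal} follows from $(A+B)_+^2\le A_+^2+2A_+B+B^2$, with $A=\um-m$ and $B=h-\Delta$.

\paragraph{Case II: $m>8M$.} Since $\um+h\le2M$, it is enough to bound $\E(2M-m')_+^2$. We have $m'\ge8M-8M\xi^2-|\xi U|$, so \eqref{eq:second} settles the Gaussian model. In the binary model, $|\xi|\le\gamma\le C\beta\le1$. Thus $m'\ge m/2-|\xi U|$, and
\[
(2M-m')_+\le|\xi U|\,\mathbf 1\{|U|\ge m/4\}.
\]
On this event $m/M\le4|U|/\epsilon$. By part 3 of Lemma~\ref{lem:mom},
\[
\E(2M-m')_+^2\lesssim\gamma^2V\,\E\big[U^2(1+|U|/\epsilon)^{k+1}\big]\lesssim\epsilon^2\gamma^2V .
\]
This proves \eqref{eq:goal}. \qed

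\subsection{Proof of Proposition~\ref{prop:oracle}}

We use the notation of Section~\ref{sec:grad}. Here $V=\tau^2+f(\rho\vee\epsilon)^2$ does not depend on $\ts$. Let $T\le d^p$ be the sample budget and $m_*=\epsilon\tau^{-1/p}$. Then $m_*=o(1)$ and $dm_*^2=d^{2\alpha/p}$.

By Cauchy--Schwarz, every scalar random variable $Y$ satisfies
\begin{align}\label{eq:bessel}
\|\E[YZ]\|^2\le\E Y^2/(d-1).
\end{align}
For $|m|\le1/2$, this and Lemma~\ref{lem:self} give $\E\|W-\E W\|^2\ge n\E g^2/2\ge c_1nV$ for a constant $c_1>0$. The oracle draws an independent $\Xi\sim\mathcal N(0,\omega^2I_d)$ with $\omega^2=c_1\delta^2nV/(4d)$. It returns $W+\Xi$ if this answer is permitted, and $W$ otherwise. When $|m|\le1/2$, the first case has probability at least $1-e^{-cd}$.

Let $W_0=W-\sum_{i\le n}\mu_iZ_i$. Given the query, the law of $W_0$ does not depend on $\ts$. Let $P_0$ be the joint law of $\ts$ and the run in which every answer is $W_0+\Xi$. Under $P_1$, the answers are $W+\Xi$ before the first query with $|m|>m_*$, and $W_0+\Xi$ from that query on. Let $E$ be the event that some query or the output has $|m|>m_*$. By coupling, the optimizer succeeds against the oracle with probability at most $P_1(E)+Te^{-cd}$. Under $P_0$ the run is independent of $\ts$, so
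\[
P_0(E)\le2(T+1)e^{-dm_*^2/2}\le e^{-dm_*^2/4}.
\]

For a query with $|m|\le m_*$,
\[
\E\mu^2\lesssim(\rho m_*\vee\epsilon)^{2p}=m_*^{2p}(\rho\vee\tau^{1/p})^{2p}\le m_*^{2p}V .
\]
By joint convexity of $\KL$, \eqref{eq:bessel} and $n\ge d$, the divergence between the laws of the two answers is at most
\[
\frac{\E\|W-W_0\|^2}{2\omega^2}\le\frac{\big(n+n^2/(d-1)\big)\E\mu^2}{2\omega^2}\lesssim\frac{n\,m_*^{2p}}{\delta^2}.
\]
The chain rule gives $\KL(P_1\|P_0)\lesssim Tm_*^{2p}/\delta^2$. By \eqref{eq:fano},
\[
P_1(E)\le\frac{CT}{\delta^2d\,m_*^{2-2p}}+o(1).
\]
Since $d\,m_*^{2-2p}=\tau^{2-2/p}d^p$, the proposition follows. \qed

\section{Auxiliary results}

Recall that $k=\log_2D$.

\begin{lemma}[Growth of the link]\label{lem:f}
Under Assumption~\ref{as:f}, for $x\in(0,1]$ and $z\in[-1,1]$,
\[
f(x)\le xf'(x)\le2Df(x),\quad f'(z)\le D\Big(1\vee\frac{|z|}x\Big)^kf'(x),\quad|f(z)|\le2D^2\Big(1\vee\frac{|z|}x\Big)^{k+1}f(x).
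\]
In particular, $f'(x)\ge x^k/D$.
\end{lemma}
\begin{proof}
Convexity gives $\frac x2f'(\frac x2)\le f(x)\le xf'(x)$, and the first claim follows. For the second, use $f'(z)\le f'(|z|)$ and halve $|z|$ until it is at most $x$. The third follows from the first two and $|f(z)|\le|z|f'(|z|)$. For the last, take $z=1$ and note that $f'(1)\ge1$.
\end{proof}

\begin{lemma}[Properties of $H$]\label{lem:H}
Both $H$ and $H^\circ$ are non-increasing and satisfy
\[
H(m/2)\le D^2H(m),\qquad d^{-1}\lesssim H(m)\lesssim d^k .
\]
Moreover, $\T\lesssim d\,\T^\circ$ and $\T\lesssim L^{6k}d^2\int_{L^3\epsilon}^{1/2}mH(m)\dd m$.
\end{lemma}
\begin{proof}
Let $m<m'$ and $\rho\in[\epsilon,1]$. Then $\rho'=(\rho m/m')\vee\epsilon$ satisfies $\rho'\le\rho$ and $\rho'm'\vee\epsilon=\rho m\vee\epsilon$, which proves monotonicity. Halving $m$ at a fixed $\rho$ replaces $x=\rho m\vee\epsilon$ by a point of $[x/2,x]$. This does not increase $\nu$ and divides $f'$ by at most $D$, which proves the doubling bound. The bounds on the size of $H$ and $H^\circ$ follow from $f(\rho)\ge f(x)\gtrsim\epsilon f'(x)$ and $f'(x)\ge\epsilon^k/D$.

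Next, $f(\epsilon)\le\epsilon f'(\epsilon)$ gives $H(\epsilon)\le H^\circ(\epsilon)$. Integrating over $[\epsilon,2\epsilon]$ gives $\T^\circ\gtrsim dH^\circ(\epsilon)$. Hence $\T\le d^2H(\epsilon)\lesssim d\,\T^\circ$. Finally, with $\ell=L^3\epsilon$, monotonicity and doubling give
\[
\int_{1/2}^1mH\lesssim\int_{1/4}^{1/2}mH,\qquad
\int_\epsilon^\ell mH\le\ell^2H(\epsilon)\lesssim L^{6k}\ell^2H(2\ell)\le L^{6k}\int_\ell^{2\ell}mH .\qedhere
\]
\end{proof}

The following facts are standard. The last assertion of part 1 holds because a coordinate of a uniform unit vector, suitably rescaled, is asymptotically normal. Part 2 follows from data processing applied to $\mathbf 1_E$.

\begin{lemma}\label{lem:sphere}
\begin{enumerate}
\item Let $Z$ be uniform on the unit sphere of a subspace of dimension $d'\in\{d-1,d\}$, and let $\|u\|\le1$. Then $\ip{u,Z}$ is symmetric, $\E\ip{u,Z}^2\le1/d'$, and $\bP(|\ip{u,Z}|\ge z)\le2e^{-d'z^2/2}$ for $z\ge0$. If the projection of $u$ onto the subspace has norm at least $1/2$, then $\bP(\ip{u,Z}\ge10\epsilon)\ge c$.
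\item For probability measures $P,P_0$ and an event $E$,
\begin{align}\label{eq:fano}
P(E)\log\frac1{P_0(E)}\le\KL(P\|P_0)+\log2 .
\end{align}
\end{enumerate}
\end{lemma}

\end{document}
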